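\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}

\title{Spread complexity at large dimension and the local level statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian ensembles, the averaged spread complexity of the infinite-temperature thermofield-double state is known exactly for two and three levels, and for $d$ levels as a $(d-2)$-dimensional integral over spacing ratios. Here we take the limit $d\to\infty$ at times of order $d$ and at any fixed temperature. For nondegenerate spectra with a bounded limiting density of states and stationary ergodic local statistics, and under mild conditions on the tails, we prove that the complexity divided by $d$ converges to a deterministic curve. We express this curve through the projection onto band-limited functions sampled on the local point process. For the Gaussian ensembles with any positive Dyson index, it is a one-dimensional integral over the semicircle of a function determined by the sine process. A sum rule shows that level repulsion alone forces the curve above its plateau. For every $d\geq2$, the Gaussian average exceeds its plateau by at least $cd$, with $c>0$ depending only on the Dyson index and the temperature. For independent and identically distributed levels, the average never exceeds its plateau.
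\end{abstract}

\section{Introduction}

Chaotic and integrable quantum systems are commonly distinguished by their energy levels, which are expected to repel in the first case \cite{BGS} and to be uncorrelated in the second \cite{BT}. The spread complexity $K_S(t)$, the mean position of an evolving state in its Krylov basis, was proposed as a dynamical probe of this difference \cite{BCMW}. For the thermofield-double (TFD) state of a $d\times d$ random matrix, numerical studies find that $K_S(t)$ grows until times of order $d$, passes through a peak and settles on a plateau. No peak is seen for uncorrelated levels \cite{BCMW,EJX,BMW}.

The analytic descriptions of this profile at large $d$ rest on approximations. Erdmenger, Jian and Xian \cite{EJX} used a continuum approximation of the Krylov chain and attributed the peak to a ramp in the transition probabilities. Balasubramanian, Magan and Wu \cite{BMW} obtained the plateau from the density of states, assuming slowly varying Lanczos coefficients. Basu, Das and Madlala \cite{Basu} observed that the Krylov position operator is nearly banded in the energy basis; see also Ref.~\cite{EHJP}. They replaced it by the operator of an equally spaced spectrum and obtained an approximate formula in which the nearest-neighbor spacings dominate the peak. They also found numerically that the error of this replacement does not vanish as $d\to\infty$.

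Exact averages have been evaluated for two levels \cite{Caputa} and, by Nandy \cite{Nandy}, for three levels at infinite temperature. The three-level average is an integral over the spacing-ratio distribution. It has a peak in the Gaussian ensembles and none for independent Gaussian levels. For general $d$, Ref.~\cite{Nandy} gives a $(d-2)$-dimensional integral and leaves two questions open: how the exact description connects to large $d$, and whether the peak is due to short-range or to long-range correlations.

Here we determine the large-$d$ limit exactly. Consider the Gaussian ensemble with any Dyson index $\beta_D>0$, normalized so that the density of states is $\rho(E)=\sqrt{4-E^2}/2\pi$. At infinite temperature, we prove that
\begin{align}
\lim_{d\to\infty}\frac{K_S(\tau d)}{d}=\pi^2\int_{-2}^2\dd E\,\rho(E)^3\,\mathcal C\Big(\frac{\tau}{\rho(E)}\Big)\,,\qquad
\mathcal C(\tau)=2\int_0^1\dd s\,(1-s)\big[1-\Phi(s,\tau)\big]\,.
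\label{eq:main}
\end{align}
The convergence holds in mean, uniformly for bounded $\tau$, so that a single large matrix follows the averaged curve. The function $\Phi$ depends only on the $\mathrm{Sine}_{\beta_D}$ point process. It is the averaged Fourier symbol of the orthogonal projection onto functions with frequencies in $(-\pi s,\pi s)$, sampled at the points of the process. Equation~\eqref{eq:main} is a special case of Theorem~\ref{thm:limit}. That theorem covers the whole Krylov distribution, any fixed temperature, and all spectra whose density of states and local statistics converge in the sense of Sec.~\ref{sec:assume}.

We then turn to the peak. In the same setting, the limiting curve rises above its plateau whenever the number of level pairs closer than $r$ mean spacings is $o(r)$ per level (Theorem~\ref{thm:sum}). Neither spectral rigidity nor correlations between spacings are needed. At finite dimension and any inverse temperature $\beta\geq0$, we prove that for every $d\geq2$
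\begin{align}
\begin{aligned}
\sup_t\,\EE K_S(t)&\geq\EE K_S^\infty+c(\beta_D,\beta)\,d&&\text{in the Gaussian ensembles,}\\
\sup_t\,\EE K_S(t)&\leq\EE K_S^\infty&&\text{for IID levels with an atomless law.}
\end{aligned}
\label{eq:dichotomy}
\end{align}
Here $\EE$ is the ensemble average, $K_S^\infty$ is the late-time average, $c(\beta_D,\beta)>0$, and IID stands for independent and identically distributed (Theorems~\ref{thm:peak} and~\ref{thm:iid}). The distinction found for three levels in Ref.~\cite{Nandy} therefore holds in every dimension. We do not obtain a closed form for $\Phi$ in the Gaussian ensembles, nor a numerical value for $c(\beta_D,\beta)$.

The main step is a local limit for the projection onto the first $xd$ Krylov vectors, which is the Christoffel--Darboux kernel of discrete orthogonal polynomials with random nodes. The macroscopic theory of discrete orthogonal polynomials is based on the constrained equilibrium problem of Rakhmanov \cite{Rakhmanov,DS}, which Kuijlaars \cite{Kuijlaars} applied to the Lanczos algorithm. For regularly placed nodes, the local limit is the discrete sine kernel \cite{BKMM}. For random nodes, we identify the limit by proving an inclusion of subspaces and comparing traces.

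Section~\ref{sec:setup} fixes the notation and the assumptions. In Sec.~\ref{sec:local} we find the local limit of the Krylov projections, and in Sec.~\ref{sec:limit} we derive the limiting complexity and its sum rule. Section~\ref{sec:rmt} proves Eqs.~\eqref{eq:main} and \eqref{eq:dichotomy}, and Sec.~\ref{sec:disc} lists what remains open.

\section{Krylov-space quantities for a large spectrum}
\label{sec:setup}

\subsection{Krylov distribution and Krylov projections}

Let $H$ have distinct eigenvalues $E_1,\dots,E_d$, and fix $\beta\geq0$. The initial state is
\begin{align}
|K_0\rangle=\sum_k\sqrt{w_k}\,|E_k\rangle\,,\qquad w_k=\frac{e^{-\beta E_k}}{Z}\,,\qquad Z=\sum_ke^{-\beta E_k}\,,
\end{align}
whose Krylov dynamics is that of the TFD state. Orthonormalizing the vectors $H^n|K_0\rangle$ gives the Krylov basis $|K_0\rangle,\dots,|K_{d-1}\rangle$. In this basis $H$ is tridiagonal, with off-diagonal entries $b_1,\dots,b_{d-1}>0$. The Krylov distribution is $p_n(t)=|\langle K_n|e^{-iHt}|K_0\rangle|^2$. Its mean is $K_S(t)$ and its variance is $V_S(t)$. These symbols always refer to a single spectrum, and a superscript $\infty$ denotes the infinite-time average.

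Let $P_n$ be the orthogonal projection onto the first $n$ Krylov vectors. In the energy basis it is a real symmetric matrix. Its range consists of the vectors $(e^{-\beta E_k/2}q(E_k))_k$, where $q$ is a polynomial of degree less than $n$. With $\omega_{kl}=E_l-E_k$, the cumulative Krylov distribution is
\begin{align}
F_n(t)=\sum_{m<n}p_m(t)=\sum_{k,l}\sqrt{w_kw_l}\,P_n(k,l)\cos\omega_{kl}t\,,\qquad F_n^\infty=\sum_kw_kP_n(k,k)\,,
\label{eq:F}
\end{align}
and $K_S=\sum_{n=1}^d(1-F_n)$. At $\beta=0$, this gives $F_n^\infty=n/d$ and $K_S^\infty=(d-1)/2$.

\subsection{Density of states and local statistics}
\label{sec:assume}

We consider a sequence of random nondegenerate spectra with empirical measures $\mu_d=d^{-1}\sum_k\delta_{E_k}$, and we make two assumptions.
\begin{itemize}
\item[(A1)] In probability, $\mu_d$ converges weakly to a bounded probability density $\rho$ with $\int\rho(E)\ln(1+|E|)\,\dd E<\infty$, and $Z/d$ converges to $z_\beta=\int\rho(E)e^{-\beta E}\,\dd E<\infty$.
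\item[(A2)] There is a simple, stationary and ergodic point process $\Lambda$ on $\RR$ of unit intensity such that, for almost every $E$ with $\rho(E)>0$, the points $d\rho(E)(E_k-E)$ converge in law to $\Lambda$ in the vague topology.
\end{itemize}
We write $w(E)=e^{-\beta E}/z_\beta$. Integrals with the weight $\rho$ are taken over $\{\rho>0\}$.

IID levels with a density $\rho$ as in (A1) satisfy both assumptions, with $\Lambda$ the Poisson process. The Gaussian ensembles are treated in Sec.~\ref{sec:rmt}. Every process $\Lambda$ allowed in (A2) occurs: its first $d$ positive points, divided by $d$, form a spectrum with uniform density on $[0,1]$.

\section{Krylov projections of an infinite spectrum}
\label{sec:local}

\subsection{Band-limited vectors}

We use the convention $f(u)=\int\hat f(\tau)e^{-i\tau u}\,\dd\tau/2\pi$. For $s>0$, let $\mathcal B_s$ be the space of functions with $\hat f\in C_c^\infty(-\pi s,\pi s)$. By the ergodic theorem, $\Lambda$ almost surely has $2r+o(r)$ points in $[-r,r]$. Hence the restriction $f|_\Lambda$ lies in $\ell^2(\Lambda)$ for all $f\in\mathcal B_s$. We define
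\begin{align}
\Pi_s=\text{orthogonal projection in }\ell^2(\Lambda)\text{ onto the closure of }\{f|_\Lambda:f\in\mathcal B_s\}\,,
\end{align}
and $\Pi_0=0$. The matrix $\Pi_s$ is real, increases with $s$ and is covariant under translations of $\Lambda$.

We first compute its trace per unit length. The argument is a stationary version of the dimension counting used in sampling theory \cite{Landau,RS}, combined with the mass-transport principle \cite{AL}.

\begin{lemma}\label{lem:trace}
For $0\leq s\leq1$, one has $\EE\sum_{\lambda\in\Lambda\cap[0,1)}\Pi_s(\lambda,\lambda)=s$. In particular, $\Pi_1=1$ almost surely.
\end{lemma}

\begin{proof}
By monotonicity and $\Pi_1\leq1$, it suffices to treat $0<s<1$. The closure of $\mathcal B_s$ in $L^2(\RR)$ is the Paley--Wiener space $PW_s$. Its reproducing kernel $k_u(v)=\sin[\pi s(v-u)]/[\pi(v-u)]$ has $\|k_u\|^2=s$. Since point evaluations are continuous, the map $f\mapsto f|_\Lambda$ on $\mathcal B_s$ is closable, and its closure $S$ still acts by restriction to $\Lambda$.

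The operator $S$ is injective. Indeed, a nonzero $f\in PW_s$ is entire with $|f(z)|\leq Ce^{\pi s|\mathrm{Im}\,z|}$. By Jensen's formula, its number $\nu(r)$ of zeros in $|z|\leq r$ satisfies $\int_1^R\nu(r)\,\dd r/r\leq2sR+O(\ln R)$. If $f$ vanished on $\Lambda$, this integral would be at least $2R-o(R)$.

The polar decomposition $S=W|S|$ therefore gives an isometry $W:PW_s\to\ell^2(\Lambda)$ with $WW^*=\Pi_s$. It is covariant under translations, because the polar decomposition is unique. It is measurable in $\Lambda$, because the graph of $S$ is generated by a fixed countable subset of $\mathcal B_s$ that is dense in the Schwartz topology. Let $e_\lambda$ be the standard basis of $\ell^2(\Lambda)$ and put $m(\lambda,u)=|(W^*e_\lambda)(u)|^2$. Then
\begin{align}
\int m(\lambda,u)\,\dd u=\Pi_s(\lambda,\lambda)\,,\qquad\sum_\lambda m(\lambda,u)=\|Wk_u\|^2=s\,.
\end{align}
Let $M_{ij}=\EE\sum_{\lambda\in[i,i+1)}\int_j^{j+1}m(\lambda,u)\,\dd u$ for $i,j\in\ZZ$. By stationarity, $M_{ij}$ depends only on $i-j$. Hence $\sum_jM_{0j}=\sum_iM_{i0}=s$, which is the claim.
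\end{proof}

For $f\in L^2(\RR)$, one has $\EE\|f|_\Lambda\|^2=\|f\|_2^2$. The quadratic form $\EE\|\Pi_sf|_\Lambda\|^2$ thus lies between $0$ and $\|f\|_2^2$, and it is translation invariant. It is therefore given by a Fourier multiplier,
\begin{align}
\EE\big\|\Pi_sf|_\Lambda\big\|^2=\int\frac{\dd\tau}{2\pi}\,\Phi(s,\tau)\,|\hat f(\tau)|^2\,,\qquad0\leq\Phi\leq1\,.
\label{eq:Phi}
\end{align}
This defines $\Phi(s,\tau)$ for each $s$ and almost every $\tau$. Note that $\Phi(1,\tau)=1$, and that $\Phi(s,\tau)=1$ for $|\tau|<\pi s$.

\subsection{Filling of the spectrum}

For $0<x<1$, let $\sigma_x$ be the solution of Rakhmanov's problem \cite{Rakhmanov,DS}:
\begin{align}
\text{minimize }-\iint\ln|E-E'|\,\sigma(E)\sigma(E')\,\dd E\,\dd E'\quad\text{subject to}\quad0\leq\sigma\leq\rho\,,\quad\int\sigma=x\,.
\label{eq:equil}
\end{align}
By (A1), the kernel is integrable with respect to $\rho\otimes\rho$. The functional is therefore weakly continuous on the admissible set, which is convex and weakly compact in $L^1$. It is also strictly convex there, so the minimizer exists and is unique. We call $s_x(E)=\sigma_x(E)/\rho(E)\in[0,1]$ the filling fraction.\footnote{The map $x\mapsto\sigma_x$ is weakly continuous by compactness and uniqueness, and $s\mapsto\Phi(s,\cdot)$ is monotone. Upper limits of averages over shrinking intervals give jointly measurable versions of both functions, which we use throughout.}

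The potential
\begin{align}
g(z)=\int\ln|z-y|\,\sigma_x(y)\,\dd y-\ell
\end{align}
is continuous on $\mathbb C$ and tends to $+\infty$ as $z\to\pm\infty$. We choose $\ell$ so that the minimum of $g$ on the support of $\sigma_x$ is zero. Then
\begin{align}
g\geq0\ \text{ on }\operatorname{supp}\sigma_x\,,\qquad\sigma_x=\rho\ \text{ almost everywhere on }\{g>0\}\,.
\label{eq:EL}
\end{align}
If the second property failed, moving a small mass from a neighborhood of the minimum into $\{g>0\}$ would lower the energy. Conversely, by convexity, an admissible density that satisfies Eq.~\eqref{eq:EL} for some $\ell$ is the minimizer.

\subsection{Band-limited vectors in the Krylov space}

In the rest of this section, $x\in(0,1)$ is fixed and $n=\lceil xd\rceil$. Around an energy $E$, we use the coordinates $u_k=d(E_k-E)$. We show that the range of $P_n$ almost contains all wave packets near $E$ with frequencies below $\pi\sigma_x(E)$. The proof uses Hermite's interpolation formula with a Gaussian factor, a device familiar from sampling series \cite{SS}.

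\begin{lemma}\label{lem:poly}
For almost every $E$ with $\sigma_x(E)>0$, the following holds. Let $f\in\mathcal B_{\sigma_x(E)}$, and take any deterministic sequence of spectra with $\mu_d\to\rho$ weakly. Then the range of $P_n$ contains a vector with components
\begin{align}
\xi_k=m_d(u_k)f(u_k)+r_k\,,
\end{align}
where $\sum_k|r_k|^2\to0$, and the functions $m_d$ are uniformly bounded and tend to $1$ locally uniformly.
\end{lemma}

\begin{proof}
Almost every point of $\{\sigma_x>0\}$ is a density point of this set. By Fatou's theorem, the Cauchy transform $\int\sigma_x(y)\,\dd y/(z-y)$ has at almost every $E$ a finite nontangential limit from above, with imaginary part $-\pi\sigma_x(E)$. Take $E$ with both properties and translate it to the origin. Write $z=y+iv$ and $\theta=\pi\sigma_x(0)$. Then $\nabla g\to(\theta_1,\theta)$ nontangentially at $0$, for some real $\theta_1$. Moreover, $g$ is even in $v$ and increasing in $|v|$. Since $f\in\mathcal B_{\sigma_x(0)}$, there is $\gamma>0$ with $|f(y+iv)|\leq Ce^{(\theta-2\gamma)|v|}$.

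\emph{The contour.} For small $\delta>0$, the sets $J_\pm=\{y:\delta\leq\pm y\leq2\delta,\ g(y)\geq0\}$ have positive measure. For $y_\pm\in J_\pm$, let $\Gamma$ be the boundary of the rectangle $[y_-,y_+]\times[-\delta,\delta]$. We claim that, for small $\delta$ and all choices of $y_\pm$,
\begin{align}
g(y+iv)\geq\theta|v|-\gamma\delta/2\qquad\text{on }\Gamma\,.
\label{eq:glow}
\end{align}
Fix $\epsilon>0$ with $\theta\epsilon<\gamma/2$. In the region $|y|\leq2\delta$, $\epsilon\delta\leq v\leq\delta$, we have $\nabla g=(\theta_1,\theta)+o(1)$ as $\delta\to0$. Integrating upwards from $g(y_\pm+i\epsilon\delta)\geq g(y_\pm)\geq0$ gives $g(y_\pm+iv)\geq\theta v-\theta\epsilon\delta-o(\delta)$ for $0\leq v\leq\delta$. On the top side, $g$ is affine up to $o(\delta)$, so it is at least the smaller of its two corner values minus $o(\delta)$. This proves Eq.~\eqref{eq:glow}.

Fix such a $\delta$ and put $G(z)=f(dz)\,e^{-\gamma dz^2/\delta}$. Choose $0<\eta\leq\gamma\delta/10$ such that $\{y\in\RR:g(y)=\eta\}$ has measure zero. On $\Gamma$, we have $v^2/\delta\leq|v|$ and $|v|+y^2/\delta\geq\delta$. Hence Eq.~\eqref{eq:glow} gives
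\begin{align}
|G|\,e^{-dg}\leq C\exp\Big[d\Big(-2\gamma|v|+\gamma\frac{v^2-y^2}{\delta}+\frac{\gamma\delta}2\Big)\Big]\leq Ce^{-5\eta d}\qquad\text{on }\Gamma\,.
\label{eq:Gbound}
\end{align}

\emph{The interpolation nodes.} Let $U=\{y\in\RR:g(y)>\eta\}$. Its boundary has measure zero, and $\sigma_x=\rho$ on $U$. Its complement is compact and has positive $\sigma_x$-mass. The number of levels in $U$ is thus $d\int_U\sigma_x+o(d)$, which is less than $n$ for large $d$. Let $\Omega$ be a polynomial of degree $n$ whose zeros $y_j$ are all the levels in $U$, together with equally spaced quantiles of the restriction of $\sigma_x$ to $\RR\setminus U$. Then $d^{-1}\sum_j\delta_{y_j}\to\sigma_x$ weakly. We normalize $\Omega$ so that
\begin{align}
g_d(z)\equiv\frac1d\ln|\Omega(z)|=g(i)+\frac1d\sum_j\ln\Big|\frac{z-y_j}{i-y_j}\Big|\,.
\end{align}
For nonreal $z$, the summand is a bounded continuous function of $y_j$. Hence $g_d\to g$ locally uniformly off the real axis. Since $g_d(y)\leq g_d(y+iv)$ and $g$ is continuous, it follows that $g_d\leq g+o(1)$ uniformly on compact subsets of $\RR$. In particular, for large $d$,
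\begin{align}
\Omega(E_k)=0\ \text{ if }E_k\in U\,,\qquad|\Omega(E_k)|\leq e^{2\eta d}\ \text{ otherwise}\,.
\label{eq:Omega}
\end{align}

The integral of the summand over $z$ in a bounded real interval is also bounded and continuous in $y_j$. The integrals of $g_d$ over such intervals therefore converge to those of $g$. Together with the upper bound, this gives $g_d\to g$ in $L^1_{\rm loc}(\RR)$. The points within distance $d^{-2}$ of a level have total measure at most $2/d$. For large $d$, we can thus choose $y_\pm\in J_\pm$ at distance at least $d^{-2}$ from all levels and with $g_d(y_\pm)\geq g(y_\pm)-\eta/2$.

With this choice, $g_d\geq g-\eta$ on all of $\Gamma$ for large $d$. In a fixed thin strip around the real axis, this follows from the monotonicity of $g_d$ in $|v|$ and the uniform continuity of $g$. Outside the strip, it follows from uniform convergence. By Eq.~\eqref{eq:Gbound}, $|G/\Omega|\leq Ce^{-4\eta d}$ on $\Gamma$.

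\emph{The polynomial.} The function
\begin{align}
q(z)=\frac1{2\pi i}\oint_\Gamma\frac{G(\zeta)}{\Omega(\zeta)}\,\frac{\Omega(\zeta)-\Omega(z)}{\zeta-z}\,\dd\zeta
\end{align}
is a polynomial of degree less than $n$. Cauchy's formula gives
\begin{align}
q(E_k)=G(E_k)\,\mathbf 1_{(y_-,y_+)}(E_k)-\frac{\Omega(E_k)}{2\pi i}\oint_\Gamma\frac{G(\zeta)}{\Omega(\zeta)}\,\frac{\dd\zeta}{\zeta-E_k}\,.
\end{align}
By Eq.~\eqref{eq:Omega}, the last term vanishes for $E_k\in U$ and is $O(d^2e^{-2\eta d})$ on the compact set $\RR\setminus U$. The vector $\xi_k=e^{-\beta E_k/2}q(E_k)$ therefore has the required form, with
\begin{align*}
m_d(u)=\exp\Big(-\frac{\beta u}{2d}-\frac{\gamma u^2}{\delta d}\Big)\,\mathbf 1_{(y_-,y_+)}(u/d)\,.
\end{align*}
\end{proof}

\subsection{Local limit of the Krylov projection}

Given $E$, we relabel the levels in increasing order by integers $j$, with $u_0\leq0<u_1$. We extend $P_n$ by zero to $\ell^2(\ZZ)$, and unused labels are assigned $u_j=\pm\infty$. The points $\lambda_j$ of $\Lambda$ are labeled in the same way.

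Lemma~\ref{lem:poly} bounds $P_n$ from below, and Lemma~\ref{lem:trace} shows that this lower bound already accounts for the whole trace. The passage from diagonal to off-diagonal entries below is in the spirit of Lubinsky's comparison method \cite{Lubinsky}.

\begin{proposition}\label{prop:local}
Assume (A1) and (A2). Every sequence of dimensions has a subsequence along which, for almost every $E$ with $\rho(E)>0$, the pair $\big((u_j),P_n\big)$ converges in law to $\big((\lambda_j/\rho(E)),\Pi_{s_x(E)}\big)$ in the topology of entrywise convergence.
\end{proposition}

\begin{proof}
We use Scheff\'e's identity
\begin{align}
\int|X_d-X|=\int X_d-\int X+2\int(X-X_d)_+\,.
\label{eq:scheffe}
\end{align}
For nonnegative integrable functions with $X_d\geq X-o(1)$, it shows that convergence of the integrals implies convergence in $L^1$.

For each $E$ as in (A2), Skorokhod's theorem provides a coupling in which, almost surely, $\mu_d\to\rho$ and $u_j\to\lambda_j/\rho(E)$ for all $j$. Write $\Pi=\Pi_{s_x(E)}$ and $\chi(u)=1/[\pi(1+u^2)]$, and define
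\begin{align}
Y_d(E)=\sum_j\chi(u_j)\,,\qquad T_d(E)=\sum_j\chi(u_j)P_n(j,j)\,.
\end{align}
For every spectrum, $\int Y_d\,\dd E=1$ and $\int T_d\,\dd E=n/d$. Let $Y$ and $T$ be the same sums formed with $\lambda_j/\rho(E)$ and $\Pi$. Then $\EE Y=\rho(E)$, and $\EE T=\sigma_x(E)$ by Lemma~\ref{lem:trace}.

\emph{Tails.} Fatou's lemma gives $\liminf\EE Y_d(E)\geq\rho(E)$. By Eq.~\eqref{eq:scheffe} in the variable $E$, we may pass to a subsequence along which $\EE Y_d(E)\to\rho(E)$ for almost every $E$. For such $E$, Eq.~\eqref{eq:scheffe} on the probability space gives $Y_d\to Y$ in mean.

\emph{Inclusion.} We claim that, for almost every $E$ with $\rho(E)>0$ and for all $j$,
\begin{align}
\|(1-P_n)\Pi e_j\|\to0\qquad\text{in probability}\,.
\label{eq:incl}
\end{align}
This is trivial if $\sigma_x(E)=0$. Otherwise, it suffices to prove almost sure convergence along any further subsequence on which $Y_d\to Y$ almost surely. Let $f\in\mathcal B_{\sigma_x(E)}$, and let $\xi$ be the vector of Lemma~\ref{lem:poly}. Its entries converge to $f(\lambda_j/\rho(E))$. The convergence also holds in $\ell^2(\ZZ)$, because $\sum_{|u_j|>R}|f(u_j)|^2\leq CY_d/R^2$. The limit vectors are dense in the range of $\Pi$, and $(1-P_n)\xi=0$. This proves Eq.~\eqref{eq:incl}.

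\emph{Equality.} Since $P_n$ and $\Pi$ are orthogonal projections, Eq.~\eqref{eq:incl} gives
\begin{align}
\|P_ne_j-\Pi e_j\|^2=P_n(j,j)-\Pi(j,j)+o(1)\qquad\text{in probability}\,.
\label{eq:rows}
\end{align}
In particular, $P_n(j,j)\geq\Pi(j,j)-o(1)$, and so $\liminf\EE T_d(E)\geq\sigma_x(E)$. But $\int\EE T_d\,\dd E\to x=\int\sigma_x$. By Eq.~\eqref{eq:scheffe}, along a further subsequence, $\EE T_d(E)\to\EE T$ for almost every $E$. We now apply Eq.~\eqref{eq:scheffe} to $\chi(u_j)P_n(j,j)$, on the product of the probability space with $\ZZ$. This gives $P_n(j,j)\to\Pi(j,j)$ in probability. By Eq.~\eqref{eq:rows}, all other entries converge as well.
\end{proof}

\section{Spread complexity at large dimension}
\label{sec:limit}

\subsection{Limit of the Krylov distribution}

\begin{theorem}\label{thm:limit}
Assume (A1) and (A2), and put
\begin{align}
\mathcal F(x,\tau)=\int\dd E\,\rho(E)w(E)\,\Phi\Big(s_x(E),\frac{\tau}{\rho(E)}\Big)\,.
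\end{align}
For every $h\in C^1[0,1]$, the function $A(\tau)=h(1)-\int_0^1h'(x)\mathcal F(x,\tau)\,\dd x$, which is defined almost everywhere, has a uniformly continuous version. With this version, for every $\tau_*<\infty$,
\begin{align}
\lim_{d\to\infty}\EE\sup_{|\tau|\leq\tau_*}\Big|\sum_mh\Big(\frac md\Big)p_m(\tau d)-A(\tau)\Big|=0\,.
\end{align}
In particular, $K_S(\tau d)/d$ and $V_S(\tau d)/d^2$ have deterministic limits in this sense. The first is
\begin{align}
\cK(\tau)=\int_0^1\dd x\int\dd E\,\rho(E)w(E)\Big[1-\Phi\Big(s_x(E),\frac{\tau}{\rho(E)}\Big)\Big]\,.
\label{eq:K}
\end{align}
Moreover, $K_S^\infty/d$ converges in mean to
\begin{align}
\cK^\infty=\int_0^1\dd x\int\dd E\,\rho(E)w(E)\big[1-s_x(E)\big]\,.
\label{eq:Kinf}
\end{align}
\end{theorem}

\begin{proof}
\emph{Averages over time.} Fix $x\in(0,1)$, and let $f\in C_c^\infty(\RR)$ be complex-valued with $\|f\|_2=1$. Define the wave packets $v_E(k)=\sqrt{dw_k}\,f(d(E_k-E))$. Plancherel's theorem and Eq.~\eqref{eq:F} give
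\begin{align}
I_d\equiv\int\frac{\dd\tau}{2\pi}\,|\hat f(\tau)|^2F_n(\tau d)=\int\dd E\,\|P_nv_E\|^2\,,\qquad1-I_d=\int\dd E\,\|(1-P_n)v_E\|^2\,.
\label{eq:packets}
\end{align}
For any $L>0$, we also have $I_d=\int R_{d,L}(E)\,\dd E$, where $R_{d,L}(E)=L^{-1}\int_0^L\|P_nv_{E+a/d}\|^2\,\dd a$. This quantity involves only the levels with $u_j$ in a fixed bounded set. For these levels, $dw_j\to w(E)$ in probability by (A1). Along the subsequences of Proposition~\ref{prop:local}, $R_{d,L}(E)$ therefore converges in law to
\begin{align}
\frac{w(E)}L\int_0^L\dd a\,\Big\|\Pi_{s_x(E)}\Big(f\big(\lambda_j/\rho(E)-a\big)\Big)_j\Big\|^2\,.
\end{align}
By the ergodic theorem and Eq.~\eqref{eq:Phi}, this converges in mean as $L\to\infty$ to
\begin{align}
R(E)=\rho(E)w(E)\int\frac{\dd\tau}{2\pi}\,|\hat f(\tau)|^2\,\Phi\Big(s_x(E),\frac\tau{\rho(E)}\Big)\,.
\end{align}
We set $R=0$ where $\rho=0$. Now
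\begin{align}
\EE\Big(\int R\,\dd E-I_d\Big)_+\leq\int\EE\big(R-R_{d,L}\big)_+\,\dd E\,,
\end{align}
and the integrand on the right is at most $\rho w$. Letting $d\to\infty$ and then $L\to\infty$, we see that the left side tends to zero.

The same argument applies to $1-P_n$, with $\rho w-R$ in place of $R$. Since $\int\rho w=1$, it gives $\EE(I_d-\int R)_+\to0$. Thus $I_d\to\int R$ in mean. The limit does not depend on the subsequence, so the whole sequence converges.

For the late-time value, we have $F_n^\infty=\int\dd E\sum_k|v_E(k)|^2P_n(k,k)$. The same argument, with Lemma~\ref{lem:trace} in place of Eq.~\eqref{eq:Phi}, gives $F_n^\infty\to\int\rho ws_x$ in mean. Integration over $x$ proves Eq.~\eqref{eq:Kinf}.

\emph{Equicontinuity.} Summation by parts gives
\begin{align}
A_d(\tau)\equiv\sum_mh\Big(\frac md\Big)p_m(\tau d)=h(1)-\int_0^1h'(x)\,F_{\lceil xd\rceil}(\tau d)\,\dd x\,.
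\end{align}
The Schr\"odinger equation on the Krylov chain implies $|\dot F_n|\leq2b_n\sqrt{p_{n-1}p_n}\leq b_n(p_{n-1}+p_n)$. Hence, for any $M>0$, the sum of $|\dot F_n|$ over the indices with $b_n\leq M$ is at most $2M$.

To count the other indices, let $\zeta=e^{2\pi i/3}$ and $D|K_m\rangle=\zeta^m|K_m\rangle$. The matrix $B=\frac13\sum_{j=0}^2\zeta^{-j}D^jHD^{-j}$ is the subdiagonal part of $H$ in the Krylov basis, so its nonzero singular values are the $b_n$. If $r$ levels lie outside $[-M,M]$, then $B$ is the sum of a matrix of norm at most $M$ and a matrix of rank at most $3r$. At most $3r$ of the $b_n$ therefore exceed $M$. Since $0\leq F_n\leq1$,
\begin{align}
|A_d(\tau)-A_d(\tau')|\leq\|h'\|_\infty\big[2M|\tau-\tau'|+3\mu_d(|E|>M)\big]\,.
\label{eq:equi}
\end{align}

\emph{Fixed times.} By dilating $f$, we turn $|\hat f|^2/2\pi$ into an approximate identity $\kappa_\epsilon$, and multiplying $f$ by a plane wave translates it. By the first step and dominated convergence in $x$, $\kappa_\epsilon*A_d(\tau)\to\kappa_\epsilon*A(\tau)$ in mean for every $\tau$. By Eq.~\eqref{eq:equi} and (A1), $\limsup_d\EE|A_d(\tau)-\kappa_\epsilon*A_d(\tau)|$ tends to zero with $\epsilon$, uniformly in $\tau$. Hence $\kappa_\epsilon*A$ converges uniformly, and its limit is a uniformly continuous version of $A$. It follows that $A_d(\tau)\to A(\tau)$ in mean for every $\tau$. Finally, Eq.~\eqref{eq:equi} reduces the supremum over $|\tau|\leq\tau_*$ to a finite grid.
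\end{proof}

The curve \eqref{eq:K} depends on the ensemble only through $\rho$ and $\Lambda$. The plateau \eqref{eq:Kinf} does not depend on $\Lambda$, as predicted in Ref.~\cite{BMW}. It is positive, because $\int\rho\,(1-s_x)=1-x$ and $w>0$.

\subsection{Sum rule, peak and saturation}

We measure level repulsion by the mean number of neighbors of a point within distance $r$,
\begin{align}
N(r)=\EE\,\#\big\{(\lambda,\lambda')\in\Lambda^2:\ 0\leq\lambda<1,\ 0<|\lambda-\lambda'|<r\big\}\,.
\end{align}
For the Poisson process, $N(r)=2r$.

\begin{theorem}\label{thm:sum}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $N(r)=o(r)$ as $r\to0$, then
\begin{align}
\lim_{\epsilon\to0}\int_0^\infty\dd\tau\,e^{-\epsilon^2\tau^2}\big[\cK(\tau)-\cK^\infty\big]=0\,,
\label{eq:sumrule}
\end{align}
and $\cK(\tau)>\cK^\infty$ for some $\tau>0$.
\item[(b)] If $N$ is finite and locally absolutely continuous, then $\cK(\tau)\to\cK^\infty$ as $\tau\to\infty$.
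\end{itemize}
\end{theorem}

\begin{proof}
In both cases $N(r)$ is finite for small $r$. The number of points in a bounded interval then has a finite second moment, so that $N(r)\leq C(1+r)$. We insert $f(u)=(\pi\epsilon^2)^{-1/4}e^{-u^2/2\epsilon^2-i\tau_0u}$ into Eq.~\eqref{eq:Phi}. By Lemma~\ref{lem:trace}, the diagonal of $\Pi_s$ contributes $s$. Using stationarity for the other entries, we obtain
\begin{align}
\int_\RR\dd\tau\,e^{-\epsilon^2(\tau-\tau_0)^2}\big[\Phi(s,\tau)-s\big]=\frac{\sqrt\pi}\epsilon\int_0^\infty e^{-r^2/4\epsilon^2}\cos(\tau_0r)\,m_s(\dd r)\,,
\label{eq:offdiag}
\end{align}
where $m_s=\EE\sum_{\lambda\in[0,1)}\sum_{\lambda'\neq\lambda}\Pi_s(\lambda,\lambda')\,\delta_{|\lambda-\lambda'|}$. The entries of a projection are bounded by one, so $|m_s|\leq\dd N$.

(a) For $\tau_0=0$, integration by parts bounds the modulus of Eq.~\eqref{eq:offdiag} by
\begin{align}
\Theta(\epsilon)=\frac{\sqrt\pi}2\int_0^\infty\frac{N(\epsilon r)}\epsilon\,re^{-r^2/4}\,\dd r\,.
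\label{eq:Theta}
\end{align}
Here $N(r)\leq Cr$ for all $r$, and $N(r)=o(r)$ at the origin. Hence $\Theta$ is bounded and tends to zero with $\epsilon$. By Eqs.~\eqref{eq:K} and \eqref{eq:Kinf},
\begin{align}
\Big|\int_\RR\dd\tau\,e^{-\epsilon^2\tau^2}\big[\cK(\tau)-\cK^\infty\big]\Big|\leq\int\dd E\,\rho(E)^2w(E)\,\Theta\big(\epsilon\rho(E)\big)\to0\,.
\end{align}
Since $\cK$ is even, this is Eq.~\eqref{eq:sumrule}. The function $\cK$ is continuous, with $\cK(0)=0<\cK^\infty$. If $\cK\leq\cK^\infty$ held everywhere, the limit in Eq.~\eqref{eq:sumrule} would be negative by monotone convergence.

(b) Now $m_s$ is absolutely continuous. By the Riemann--Lebesgue lemma, Eq.~\eqref{eq:offdiag} tends to zero as $\tau_0\to\infty$, for all $s$ and $\epsilon$. By dominated convergence in $x$ and $E$, every Gaussian smoothing of $\cK-\cK^\infty$ vanishes at infinity. Since $\cK$ is bounded and uniformly continuous, these smoothings approximate $\cK-\cK^\infty$ uniformly.
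\end{proof}

Part (a) applies to a stationary renewal process whose spacings are smaller than $r$ with probability $o(r)$, for instance to independent spacings drawn from the Wigner surmise. Such a spectrum has no correlations between spacings, and its number variance grows linearly. Its complexity nevertheless has a peak of height proportional to $d$.

\subsection{The equally spaced example}

Let $\Lambda$ be the lattice $\ZZ$ with a uniform random shift. Fourier series give $\Pi_s(j,l)=\sin[\pi s(j-l)]/[\pi(j-l)]$, and $\Phi(s,\tau)$ is the indicator function of $\mathrm{dist}(\tau,2\pi\ZZ)<\pi s$. For the uniform density on $[-1,1]$, the filling fraction is $s_x(E)=\frac2\pi\arcsin\min\big(1,x/\sqrt{1-E^2}\big)$ \cite{Rakhmanov}. At $\beta=0$, Eq.~\eqref{eq:K} then becomes
\begin{align}
\cK(\tau)=\frac12-\sum_{m\geq1}\frac{\cos2m\tau}{4m^2-1}\,.
\end{align}
These are the coefficients found in Ref.~\cite{Basu}. The approximation made there amounts to using this lattice kernel in place of $\Pi_s$ for every $\Lambda$.

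Adding a constant to $H$ does not change the Krylov distribution, so deterministic spectra can be treated after a small random shift. For example, the levels $\ln(k/d)$, shifted by a uniform variable in $[0,d^{-1/2}]$, satisfy (A1) and (A2) at $\beta=0$. Here $\rho(E)=e^E$ for $E<0$, and $\Lambda$ is the shifted lattice. Theorem~\ref{thm:sum} thus accounts for the peak observed for this non-chaotic spectrum in Ref.~\cite{EHJP}.

\section{Gaussian ensembles and independent levels}
\label{sec:rmt}

\subsection{The limiting curve}

The Gaussian ensemble with Dyson index $\beta_D>0$ has the joint density
\begin{align}
\mathcal P(E_1,\dots,E_d)\propto e^{-\frac{d\beta_D}4\sum_kE_k^2}\prod_{k<l}|E_k-E_l|^{\beta_D}\,.
\label{eq:jpdf}
\end{align}
We use the following known facts.
\begin{itemize}
\item The empirical measure converges in probability to $\rho(E)=\sqrt{4-E^2}/2\pi$ \cite{Johansson}. By the tridiagonal model \cite{DE} and Gershgorin's theorem, the spectrum lies in a fixed interval with probability tending to one. This gives (A1) for every $\beta\geq0$.
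\item For every $E\in(-2,2)$, the points $d\rho(E)(E_k-E)$ converge in law to the simple stationary process $\mathrm{Sine}_{\beta_D}$, scaled here to unit intensity \cite{VV}. This process is the unique minimizer of an affine functional on stationary processes \cite{EHL}. It is therefore extremal, that is, ergodic; see also Ref.~\cite{AS}. This gives (A2).
\item The process $\mathrm{Sine}_{\beta_D}$ has a locally integrable pair correlation function \cite{QV,AN}, so that Theorem~\ref{thm:sum}(b) applies.
\end{itemize}

The solution of the problem \eqref{eq:equil} is a difference of two semicircles,
\begin{align}
\sigma_x(E)=\rho(E)-\frac1{2\pi}\sqrt{(a^2-E^2)_+}\,,\qquad a=2\sqrt{1-x}\,.
\end{align}
Indeed, its mass is $1-a^2/4=x$. The Cauchy transform of the semicircle gives $g'(E)=0$ for $|E|<a$ and $g'(E)=\frac12\operatorname{sgn}(E)\sqrt{E^2-a^2}$ for $a<|E|<2$, so Eq.~\eqref{eq:EL} holds.

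Since $1-E^2/4=\pi^2\rho(E)^2$, the filling fraction $s=s_x(E)$ obeys $x=\pi^2\rho(E)^2\,s(2-s)$ for $x\leq\pi^2\rho(E)^2$. For larger $x$ we have $s=1$, and the integrand of Eq.~\eqref{eq:K} vanishes. Changing the variable from $x$ to $s$, we obtain
\begin{align}
\cK(\tau)=\pi^2\int_{-2}^2\dd E\,\rho(E)^3w(E)\,\mathcal C\Big(\frac\tau{\rho(E)}\Big)\,,\qquad
\cK^\infty=\frac{2\pi^2}3\int_{-2}^2\dd E\,\rho(E)^3w(E)=\frac{I_2(2\beta)}{\beta I_1(2\beta)}\,.
\end{align}
Here $\mathcal C$ is the function in Eq.~\eqref{eq:main}, and $I_1$, $I_2$ are modified Bessel functions. For $\beta=0$, this proves Eq.~\eqref{eq:main} and gives $\cK^\infty=\frac12$. The same function $\mathcal C$ determines the curve at all temperatures.

\subsection{Level repulsion uniformly in the dimension}

Level repulsion estimates for these ensembles are well known in various forms, see for instance Ref.~\cite{BEY}. We need a bound for all $\beta_D>0$, all $d$ and the whole spectrum. It follows from the integration by parts that underlies the loop equations \cite{Johansson}.

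\begin{lemma}\label{lem:rep}
Let $\beta_D>0$ and $\max(0,1-\beta_D)<\alpha<1$. There is a constant $C$, independent of $d$, such that in the ensemble \eqref{eq:jpdf}
\begin{align}
\EE\,\#\big\{(k,l):k\neq l,\ d|\omega_{kl}|<r\big\}\leq Cd\,r^{2-\alpha}\qquad\text{for }0<r\leq1\,.
\label{eq:rep}
\end{align}
For $\mathrm{Sine}_{\beta_D}$, it follows that $N(r)=O(r^{2-\alpha})$ as $r\to0$.
\end{lemma}

\begin{proof}
Put $u_k=dE_k$, $u_{kl}=u_k-u_l$ and $\varphi(u)=\min(1,|u|^\alpha)/u$. The integral of $\sum_k\partial_{u_k}\big[\mathcal P\sum_{l\neq k}\varphi(u_{kl})\big]$ vanishes. Indeed, since $\alpha+\beta_D>1$, the bracket vanishes at coinciding levels and all terms of its derivative are integrable. This gives
\begin{align}
\EE\sum_{k\neq l}\Big[\varphi'(u_{kl})+\beta_D\frac{\varphi(u_{kl})}{u_{kl}}\Big]+\beta_D\,\EE\!\!\sum_{k,l,m\ \rm distinct}\!\!\frac{\varphi(u_{kl})}{u_{km}}=\frac{\beta_D}{4d}\,\EE\sum_{k\neq l}u_{kl}\varphi(u_{kl})\leq\frac{\beta_Dd}4\,.
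\label{eq:loop}
\end{align}
Let $\nu_j$ be the number of $u_k$ in $[j,j+1)$. A pair term equals $(\alpha+\beta_D-1)|u_{kl}|^{\alpha-2}$ if $|u_{kl}|<1$, and it is at least $-u_{kl}^{-2}$ otherwise. The distant pairs are controlled by
\begin{align}
\sum_{|u_{kl}|>1}u_{kl}^{-2}\leq\sum_{i\neq j}\frac{\nu_i\nu_j}{\max(1,|i-j|-1)^2}\leq6\sum_j\nu_j^2\,.
\end{align}

Next consider three points with consecutive gaps $a$ and $b$, and let $c=a+b$. Their six terms in the triple sum add up to
\begin{align}
\frac{c^2\varphi(c)-a^2\varphi(a)-b^2\varphi(b)}{abc}\,.
\end{align}
This is nonnegative, because $u\varphi(u)$ is nondecreasing for $u>0$. For $c\leq1$, the numerator is $a(c^\alpha-a^\alpha)+b(c^\alpha-b^\alpha)$, which is at least $2\alpha abc^{\alpha-1}$ by concavity. The quotient is then at least $2\alpha$. Hence Eq.~\eqref{eq:loop} implies
\begin{align}
(\alpha+\beta_D-1)\,\EE\!\!\sum_{0<|u_{kl}|<1}\!\!|u_{kl}|^{\alpha-2}\leq\frac{\beta_Dd}4+\EE\sum_j\Big[6\nu_j^2-2\alpha\beta_D\binom{\nu_j}3\Big]\,.
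\end{align}
The last bracket is at most a constant times $\nu_j$, and $\sum_j\nu_j=d$. This proves Eq.~\eqref{eq:rep}.

For the limit, count only the pairs in Eq.~\eqref{eq:rep} with $0<d(E_k-E)<1$, and integrate over $E$. This divides their total number by $d$. By (A2) and Fatou's lemma, $\int\rho(E)N(\rho(E)r)\,\dd E\leq Cr^{2-\alpha}$. Since $\rho\geq\frac14$ on $[-1,1]$, we obtain $N(r/4)\leq2Cr^{2-\alpha}$.
\end{proof}

\subsection{The peak in every dimension}

\begin{theorem}\label{thm:peak}
For every $\beta_D>0$ and $\beta\geq0$, there are constants $c>0$ and $\tau_*<\infty$ such that, in the ensemble \eqref{eq:jpdf} and for every $d\geq2$,
\begin{align}
\max_{0\leq t\leq\tau_*d}\EE K_S(t)\geq\EE K_S^\infty+c\,d\,.
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rep} and Theorem~\ref{thm:sum}(a), there is $\tau_0$ with $\cK(\tau_0)>\cK^\infty$. Theorem~\ref{thm:limit} then gives the claim for all large $d$, at $t=\tau_0d$. It remains to show that, for each fixed $d\geq2$, the average exceeds its plateau at some time.

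By Eq.~\eqref{eq:F}, $K_S(t)-K_S^\infty$ is a sum of terms $\cos\omega_{kl}t$ with $k\neq l$, whose coefficients are bounded by $d$. Therefore
\begin{align}
\Big|\int_\RR\dd t\,e^{-\epsilon^2t^2}\,\EE\big[K_S(t)-K_S^\infty\big]\Big|\leq\frac{d\sqrt\pi}\epsilon\,\EE\sum_{k\neq l}e^{-\omega_{kl}^2/4\epsilon^2}\,.
\end{align}
By Eq.~\eqref{eq:rep}, the mean number of pairs with $|\omega_{kl}|<r$ is $o(r)$. The right side thus tends to zero with $\epsilon$, as in Eq.~\eqref{eq:Theta}. On the other hand, $K_S(0)=0$ and $K_S^\infty\geq1-F_1^\infty=1-\sum_kw_k^2>0$. The continuous even function $\EE[K_S(t)-K_S^\infty]$ is therefore negative near $t=0$, and it must be positive at some later time.
\end{proof}

\subsection{Independent levels}

For independent levels, the opposite inequality holds for the whole cumulative Krylov distribution.

\begin{theorem}\label{thm:iid}
Let $E_1,\dots,E_d$ be independent, with any common law without atoms. For all $d\geq2$, $\beta\geq0$, $1\leq n\leq d$ and $t\in\RR$, one has $\EE F_n(t)\geq\EE F_n^\infty$. Consequently, $\EE K_S(t)\leq\EE K_S^\infty$. At $\beta=0$, this reads $\EE K_S(t)\leq(d-1)/2$.
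\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:F} and exchangeability,
\begin{align}
\EE\big[F_n(t)-F_n^\infty\big]=d(d-1)\,\EE\Big[\sqrt{w_1w_2}\,P_n(1,2)\,e^{it(E_1-E_2)}\Big]\,.
\label{eq:iid}
\end{align}
We show that, with the other levels fixed, $P_n(1,2)$ is a limit of positive semidefinite kernels in $(E_1,E_2)$.

Let $\mathbf x(E)=e^{-\beta E/2}(1,E,\dots,E^{n-1})^T$ and $\mathbf x_k=\mathbf x(E_k)$. The matrix
\begin{align}
P^\epsilon(k,l)=\mathbf x_k^T\Big(\epsilon+\sum_j\mathbf x_j\mathbf x_j^T\Big)^{-1}\mathbf x_l
\end{align}
satisfies $0\leq P^\epsilon\leq1$ and tends to $P_n$ as $\epsilon\downarrow0$. It therefore suffices to treat $P^\epsilon$. Fix $E_3,\dots,E_d$, and put
\begin{align}
\mathbf y(E)=\Big(\epsilon+\sum_{j\geq3}\mathbf x_j\mathbf x_j^T\Big)^{-1/2}\mathbf x(E)\,.
\end{align}
Let $Y$ be the $n\times2$ matrix with columns $\mathbf y_1=\mathbf y(E_1)$ and $\mathbf y_2=\mathbf y(E_2)$. The upper left $2\times2$ block of $P^\epsilon$ is $Y^T(1+YY^T)^{-1}Y=1-(1+Y^TY)^{-1}$. Expanding its off-diagonal entry in a geometric series, we find
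\begin{align}
P^\epsilon(1,2)=\frac{\mathbf y_1\cdot\mathbf y_2}{(1+|\mathbf y_1|^2)(1+|\mathbf y_2|^2)-(\mathbf y_1\cdot\mathbf y_2)^2}=\sum_{j\geq0}\mathbf h_j(E_1)\cdot\mathbf h_j(E_2)\,,
\end{align}
where $\mathbf h_j=\mathbf y^{\otimes(2j+1)}/(1+|\mathbf y|^2)^{j+1}$ is bounded. All terms of the series have the same sign, so their moduli add up to at most one.

To factorize the weights, we write $1/Z=\int_0^\infty e^{-aZ}\dd a$ and set $\psi_a(E)=\exp\big(itE-\beta E/2-ae^{-\beta E}\big)$. Since $\sqrt{w_1w_2}\leq1$, Fubini's theorem applies. The average over $E_1$ and $E_2$ in Eq.~\eqref{eq:iid}, with $P^\epsilon$ in place of $P_n$, becomes
\begin{align}
\int_0^\infty\dd a\,\exp\Big(-a\sum_{k\geq3}e^{-\beta E_k}\Big)\sum_{j\geq0}\Big\|\EE_{E_1}\big[\psi_a(E_1)\,\mathbf h_j(E_1)\big]\Big\|^2\geq0\,.
\end{align}
Averaging over the other levels proves the first claim. Summing over $n$ proves the second.
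\end{proof}

\section{Conclusions and outlook}
\label{sec:disc}

Under (A1) and (A2), the Krylov distribution at times of order $d$ has a deterministic limit, in which the density of states and the local statistics have separate roles. The density of states fixes the filling fraction $s_x(E)$ and hence the plateau. The local point process fixes the function $\Phi$, and it takes the place that the spacing-ratio distribution has for three levels. Level repulsion suffices for a peak of height proportional to $d$. In the Gaussian ensembles this peak is present in every dimension $d\geq2$, while the average for IID levels has none.

Several questions remain. Our argument gives the existence of the peak, but not its height or its monotonicity in $\beta_D$. The height may depend on all correlation functions of $\Lambda$, and it would be useful to compute $\Phi$ for the Poisson process or for $\mathrm{Sine}_2$. We have not determined the rate at which $\cK(\tau)$ approaches its plateau, which could be compared with the three-level exponents of Ref.~\cite{Nandy}. Finally, the Krylov entropy depends on the probabilities of individual sites, which Theorem~\ref{thm:limit} does not resolve.

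\end{document}
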